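# Zero-Error Distributed PCA: Near Instance Optimality on Every Network, and a Lower Bound for k-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much communication distributed PCA needs on each individual data set and network, when a protocol may be randomized but must never return a wrong answer. We give one protocol that competes with all such protocols. Suppose that any of them captures a $1/\beta$ fraction of the top-$k$ variance, $1\le\beta\le2$, using $C$ bits on average over rotations of the data. Then ours captures a $1/((1+\epsilon)\beta)$ fraction using $\mathrm{poly}(\log(nd)/\epsilon)\cdot(C+nkd)$ expected bits, where $n$ is the number of nodes and $d$ is the dimension. We also show that zero-error $(1+\epsilon)$-approximation of the PCA or k-means cost needs $\Omega(nkd/\epsilon)$ bits in the worst case when $d$ is large, for any number of rounds.

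## 1 Introduction

PCA is a standard first step in clustering high-dimensional data that is spread over a network. Liang, Balcan and Kanchanapally [16] showed that each node can summarize its data by $O(k/\epsilon)$ local principal components, and that a larger summary of the same kind preserves the k-means cost. Their PCA guarantee holds with certainty. Their experiments needed far fewer components than the theory prescribes. This raises the question of how much must be sent for the data set at hand.

Later work lowered the worst-case cost by allowing a probability of failure [4, 8]. Such a protocol finds a subspace that is probably good, but it does not prove that no better one was missed. A direction can be weak at every node and still dominate the union of the data, and ruling this out is what makes certainty expensive.

In this paper, we determine the cost of certainty for every data set on every connected network. The bounds are tight up to a factor $\mathrm{poly}(\log(nd)/\epsilon)$, a factor $1+\epsilon$ in accuracy, and the $nkd$ numbers needed to store the answer at all nodes. The cost is $d$ times the smallest total rank of a *certificate*, a hierarchy of simple upper bounds on the local covariance matrices. Our algorithm finds a nearly smallest certificate without knowing anything about the data. Conversely, a certificate can be extracted from any zero-error protocol, however it encodes its messages.

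We also settle the worst case up to the word length. In high dimension, the $k/\epsilon$ vectors per node of [16] are necessary for zero-error PCA and for zero-error k-means, even with unlimited interaction. Our lower bounds do not apply to protocols that may err.

## 2 Background and Notations

**Distributed Protocols** There are $n\ge2$ nodes on a known connected graph $G$. Node $i$ holds a matrix $P_i$ whose rows are points in $\mathbf R^d$, and $P$ is the concatenation of these matrices. Nodes share random coins, compute with real numbers, and send bit strings along edges. Each message is self-delimiting and names its two endpoints. There is no clock, so silence carries no information. The cost is the expected total number of bits.

A protocol is *zero-error* if it halts with probability one and, whenever it halts, all nodes output the same valid answer. Deterministic protocols are a special case. The notation $\tilde O$ hides a fixed polynomial in $\log(nd)/\epsilon$.

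**PCA** Let $S_i=P_i^TP_i$ and $S=\sum_iS_i$. For a symmetric matrix $B$, let $\lambda_1(B)\ge\dots\ge\lambda_d(B)$ be its eigenvalues, with $\lambda_j(B)=0$ for $j>d$. Let $\Phi_m(B)=\sum_{j\le m}\lambda_j(B)$ and $\Phi=\Phi_k(S)$. A *$k$-frame* is a $d\times k$ matrix $X$ with orthonormal columns, and $L(X)$ is its column space. It is a *$\beta$-approximate PCA* if $\|PX\|_F^2\ge\Phi/\beta$. In Section 3 we scale the data so that $\|P\|_F=1$, and hence $\Phi\ge k/d$.

We write $\max(B,\tau)$ for $B$ with its eigenvalues below $\tau$ raised to $\tau$. For $D\succeq0$ and a matrix $H$, the Nyström approximation is $D[H]=DH(H^TDH)^+H^TD$. Its rank is at most that of $H$, it satisfies $0\preceq D[H]\preceq D$, and
$$x^T(D-D[H])x=\min_{z\in L(H)}(x-z)^TD(x-z).\tag{1}$$

**Tree** We use the random tree $\mathcal T$ of [10]. Its leaves are the nodes of $G$, all at depth $h=O(\log n)$, and its root has at least two children. The edge above a vertex $u$ has a weight $1\le w_u\le O(n)$, which bounds the distance in $G$ between any two leaves below the parent of $u$. For each edge $ij$ of $G$, the expected tree distance $d_{\mathcal T}(i,j)$ is $O(\log n)$.

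Each vertex is simulated by a leaf below it, so a message from $u$ to its parent crosses at most $w_u$ edges. The tree paths of the edges of a spanning tree of $G$ cover $\mathcal T$, so $\mathbf E\sum_uw_u=O(n\log n)$. Leaves have level 1 and the root has level $h+1$. Let $S_v$ be the sum of $S_i$ over the leaves in the subtree of $v$.

**Certificate** Given matrices $U_u$ at the non-root vertices, put $B_v=S_v$ if $v$ is a leaf, and otherwise let $B_v$ be the sum of $U_u$ over the children $u$ of $v$.

**Definition 1 (certificate).** *A $\beta$-certificate consists of symmetric matrices $U_v$, numbers $\tau_v\ge0$ and integers $r_v$ at the non-root vertices, such that*
$$U_v\succeq B_v,\qquad \mathrm{rank}(U_v-\tau_vI)\le r_v,\qquad \Phi_k(B_{\rm root})\le\beta\Phi .$$
*Its size is $\sum_vw_vr_v$. Let $R_\beta(P)$ be the expectation over $\mathcal T$ of the smallest size.*

For example, ignore scaling and take $k=1$ and $n=2$. Let $S_1=2xx^T+\Pi_1$ and $S_2=\Pi_2$, where the unit vector $x$ and the rank-$m$ projections $\Pi_1,\Pi_2$ are mutually orthogonal. Then $U_1=I+xx^T$ and $U_2=I-xx^T$ form a 1-certificate with $r_1=r_2=1$. If the term $2xx^T$ is removed, every certificate with $\beta<2$ has some $r_i\ge m$.

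## 3 Distributed PCA

Algorithm 1 finds a candidate subspace by the power method and then builds a certificate for it. At every vertex it trades rank against accuracy at a price $p$, which is halved until the certificate is good enough. Before a vertex compresses its bound, it sends the directions in which that bound is largest to its descendants. They make their own bounds exact in those directions.

**Algorithm 1** Certified Distributed PCA

```
Input: local data sets {P_i}, rank k, parameters β and ε.
Draw the tree. Set δ = 1/⌈160h²/ε⌉ and N = ⌈3 ln(ed)/δ²⌉.
for p = 1, 1/2, 1/4, ... do
  ▷ Candidate
  Run the block power method from a fresh random start. All nodes
  obtain a k-frame X, and the root obtains a number y ≤ ||PX||_F².
  for each vertex v, children before parents, do
    ▷ Tightening (if v is not a leaf)
    repeat N times
      Let e_1,...,e_d be the eigenvectors of B_v, largest first.
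      Set ρ_v = d.
      Top down, each u below v sets ρ_u = min(ρ_parent(u), ⌊a_u/(p w_u)⌋)
        and receives H_u, the first ρ_u of these eigenvectors.
      Bottom up, each u below v sets U_u ← U_u − (U_u − B_u)[H_u]
        and sends the change to its parent as ρ_u vectors.
    ▷ Local PCA (if v is not the root)
    Let r_v minimize λ_{r+1}(B_v) + p w_v r over 0 ≤ r ≤ d.
    Set τ_v = λ_{r_v+1}(B_v) and U_v = max(B_v, τ_v).
    Set a_v = τ_v + (sum of a_u over the children u of v).
    Send τ_v, a_v and U_v (as r_v vectors) to the parent.
  if Φ_k(B_root) ≤ (1+ε)βy then stop.
Output: X and the number Φ_k(B_root).
```

Appendix B specifies how messages are rounded. Below, $O$ is a uniformly random orthogonal matrix. Our main result is the following.

**Theorem 1.** *Let $\beta\in[1,2]$ and $\epsilon\in(0,1]$. On every connected graph there is a zero-error protocol for $(1+\epsilon)\beta$-approximate PCA with the following property. For every data set $P$ and every zero-error protocol $\mathcal A$ for $\beta$-approximate PCA, its cost on $P$ is*
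$$\tilde O\big(nkd+\mathbf E_O[\text{cost of }\mathcal A\text{ on }PO^T]\big).$$
*This holds even if $\mathcal A$ is designed for $P$ and is correct only on inputs $(P_1O_1^T,\dots,P_nO_n^T)$ with orthogonal $O_i$.*

Some averaging is unavoidable, since a protocol with $P$ built into it only has to check its input. If the cost of $\mathcal A$ does not depend on the coordinate system, the average is its cost on $P$ itself.

Instance optimality comes from the threshold algorithm of Fagin, Lotem and Naor [9] for aggregating sorted lists. Our local PCA and tightening steps are matrix analogues of their sorted and random accesses. Averaging over a symmetry group follows [1], and tree embeddings were used for communication on graphs in [6]. The guarantees for distributed PCA in [3, 4, 12, 14, 16] are worst-case bounds.

Theorem 1 follows from two results that characterize the cost by $R_\beta(P)$.

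**Theorem 2.** *For $\beta\in[1,4]$ and $\epsilon\in(0,1]$, Algorithm 1 is a zero-error protocol that outputs a $(1+\epsilon)\beta$-approximate PCA and a number in $[\Phi,(1+\epsilon)\beta\Phi]$. Its cost on $P$ is $\tilde O(nkd+dR_\beta(P))$.*

**Theorem 3.** *Let $\beta\ge1$ and $\epsilon\in(0,1]$. Suppose a zero-error protocol outputs a $\beta$-approximate PCA on all inputs $(P_1O_1^T,\dots,P_nO_n^T)$, and has average cost $C$ on $PO^T$. Then $dR_{(1+\epsilon)\beta}(P)=\tilde O(nkd+C)$. The same holds for a protocol that instead outputs an upper bound on the top-$k$ variance of its input, tight within a factor $\beta$.*

To obtain Theorem 1, run Algorithm 1 with parameters $(1+\epsilon/3)\beta$ and $\epsilon/3$, and apply Theorem 3 with accuracy $\epsilon/3$.

**Proof Sketch of Theorem 2** We compare the algorithm's bounds with an optimal certificate. A vertex is denied an eigenvector only if its slack $a_u$ is small relative to the price of reaching it. As a result, each tightening round makes $B_v$ nearly as good as the optimal bound on the current top eigenvectors. These eigenvectors then change, but the following lemma shows that few rounds suffice.

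**Lemma 1.** *Let $\sigma>0$, $\delta\in(0,1]$ and $N\ge3\ln(ed)/\delta^2$. Let $B^*$ and $B^0\succeq B^1\succeq\dots\succeq B^N\succeq B^0-\sigma I$ be symmetric. Suppose that for each $t<N$, an ordered eigenbasis $e_1,\dots,e_d$ of $B^t$ satisfies $\sum_{j\le m}e_j^T(B^{t+1}-B^*)e_j\le mf$ for all $m\le d$. Then $\Phi_m(B^N)\le\Phi_m(B^*)+m(f+2\delta\sigma)$ for all $m\le d$.*

**Proof Sketch of Theorem 3** If about $rd$ bits cross a cut, they locate only about $r$ directions of the rotated data. The remaining directions on one side can be turned toward a chosen target without changing any message across the cut. The located directions give the low-rank part of $U_v$, and the largest remaining eigenvalue gives $\tau_v$. Turning the data at every vertex produces an input on which the protocol gives the same answer, while the top-$k$ variance is nearly $\Phi_k(B_{\rm root})$. Since the protocol cannot err, this quantity is at most about $\beta\Phi$.

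## 4 Distributed Clustering

In this section we turn to the cost objectives of [16]. The k-means cost of a set $\mathbf x$ of $k$ centers is $\mathrm{cost}(P,\mathbf x)=\sum_{z\in P}\min_{x\in\mathbf x}\|z-x\|^2$. The PCA cost of a $k$-frame $X$ is $\|P\|_F^2-\|PX\|_F^2$. The optimal PCA cost is at most the optimal k-means cost.

The two problems are linked by a known inequality (see [7]). Let $E$ have orthonormal columns, $Q=I-EE^T$ and $\hat P=PEE^T$. If $\mathbf x\subset L(E)$ is an $\alpha$-approximation for k-means on $\hat P$, then
$$\mathrm{cost}(P,\mathbf x)\le\alpha\big(\mathrm{OPT}(P)+\Phi_k(QSQ)\big).\tag{2}$$
Indeed, let $\Pi$ be the projection of rank at most $k$ that replaces each point by the mean of its optimal cluster. Then $\mathrm{OPT}(P)\ge\mathrm{OPT}(\hat P)+\|PQ\|_F^2-\|\Pi PQ\|_F^2$, while $\mathrm{cost}(P,\mathbf x)=\mathrm{cost}(\hat P,\mathbf x)+\|PQ\|_F^2$.

So Algorithm 1, run with constant accuracy on the rescaled residual $PQ$, certifies the error term of any proposed projection. In the worst case, no zero-error method is much cheaper than local PCA.

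**Theorem 4.** *There is a constant $c$ such that the following holds for $n\ge3$, $\epsilon\le1/5$ and $d\ge ck/\epsilon$. On every connected graph, a zero-error protocol that outputs a solution within $1+\epsilon$ of the optimal PCA cost has worst-case cost $\Omega(nkd/\epsilon)$, even if all data entries are $\pm1$. The same holds for the k-means cost when $k\ge2$.*

An $\Omega(nkd)$ bound for randomized PCA appears in [4]. A deterministic bound with the factor $1/\epsilon$ was known for the harder task of approximating the whole covariance matrix [14]. Related fooling arguments for frequency statistics appear in [5].

Known methods match Theorem 4 up to the word length. For PCA, use [16] on a star, or merge Frequent Directions sketches with $k+\lceil k/\epsilon\rceil$ rows along a spanning tree [12]. The row space of that sketch makes the last term of (2) at most $\epsilon\,\mathrm{OPT}(P)$. For k-means, each node then sends a coreset of its projected points [11], found by exhaustive search. The total is $O(nkd/\epsilon)+\mathrm{poly}(nk/\epsilon)$ numbers, and the first term dominates for large $d$.

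## A Proof of Lemma 1

The case $m=d$ is the hypothesis for $t=N-1$. Fix $m<d$ and put $\mu=\delta\sigma/\ln(ed)$. We smooth $\Phi_m$, in the spirit of matrix multiplicative weights [2]:
$$F(B)=\min_\theta\Big\{m\theta+\mu\,\mathrm{tr}\ln\big(I+e^{(B-\theta I)/\mu}\big)\Big\}.$$
This function is monotone in $B$, and $F(B-\sigma I)=F(B)-m\sigma$. Hence $F(B^0)-F(B^N)\le m\sigma$.

Let $\phi(x)=1/(1+e^{-x})$. At the minimizing $\theta$, the matrix $Y=\phi((B-\theta I)/\mu)$ satisfies $0\preceq Y\preceq I$ and $\mathrm{tr}\,Y=m$. Now $\ln(1+e^x)$ is at least $\max(x,0)$, and it equals $x\phi(x)$ plus the binary entropy of $\phi(x)$. These entropies sum to at most $m\ln(ed)$ over the eigenvalues of $Y$. Therefore
$$\Phi_m(B)\le F(B)\le\mathrm{tr}(YB)+\delta\sigma m.\tag{3}$$

Let $0\preceq D\preceq\sigma I$, and put $Y_s=\phi((B-sD-\theta I)/\mu)$ and $g(s)=\mathrm{tr}(Y_sD)$. Since $0\le\phi'\le\phi$, the divided difference of $\phi$ at $x,x'$ is at most $\phi(x)+\phi(x')$. Differentiating in an eigenbasis of $Y_s$, with eigenvalues $y_a$, gives
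$$g'(s)\ge-\frac1\mu\sum_{a,b}(y_a+y_b)D_{ab}^2=-\frac2\mu\mathrm{tr}(Y_sD^2)\ge-\frac{2\sigma}\mu g(s).$$
Using the same $\theta$ to bound $F(B-D)$, we obtain
$$F(B)-F(B-D)\ge\int_0^1g(s)\,ds\ge\frac{\mathrm{tr}(YD)}{1+2\sigma/\mu}\ge\frac{\delta\,\mathrm{tr}(YD)}{3\ln(ed)}.\tag{4}$$

Suppose the conclusion fails. Then it fails for every $B^t$. Take $B=B^t$ and $D=B^t-B^{t+1}$. The eigenvalues of $Y$ are nonincreasing along $e_1,\dots,e_d$, so summation by parts and the hypothesis give
$$\mathrm{tr}(YB^{t+1})\le\mathrm{tr}(YB^*)+mf\le\Phi_m(B^*)+mf.$$
By (3), $\mathrm{tr}(YD)>\delta\sigma m$. By (4), each of the $N$ steps lowers $F$ by more than $m\sigma/N$, a contradiction. □

## B Proof of Theorem 2

We first record the standard guarantee of the power method (see [18]) in a form that counts bits.

**Lemma 2.** *With $\tilde O(nkd)$ bits, all nodes obtain a $k$-frame $X$ and the root obtains $y\le\|PX\|_F^2$, such that $y\ge(1-\epsilon/4)\Phi$ with probability at least $3/4$.*

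*Proof.* Let $\gamma=\epsilon/20$. Round each $S_i$ to a positive semidefinite matrix with $\tilde O(1)$-bit entries, with spectral error at most $\gamma/(nd)$. Let $\tilde S$ be their sum, so that $k\|\tilde S-S\|\le\gamma\Phi$. Draw $\Omega$ uniformly from $\{1,\dots,4k\}^{d\times k}$. Compute $\tilde S^q\Omega$ exactly along a spanning tree, for $q=O(\gamma^{-1}\log(d/\gamma))$. All entries have $\tilde O(1)$ bits. Let $L(X)$ contain the columns of this matrix.

Let $V$ be the top $k$-frame of $\tilde S$. A unit vector has a coordinate of size at least $1/\sqrt d$. So its inner product with a column of $\Omega$ has size below $1/(2\sqrt d)$ with probability at most $1/(4k)$. Thus, with probability at least $3/4$, each column of $V^T\Omega$ is at least that far from the span of the others. In that case $\|\Omega(V^T\Omega)^{-1}\|\le8d^3$.

Fix $j\le k$ with $\lambda=\lambda_j(\tilde S)>0$. For $z$ supported on the first $j$ coordinates, the vector $x=\tilde S^q\Omega(V^T\Omega)^{-1}z$ has norm at least $\lambda^q\|z\|$. Its component on eigenvalues below $(1-\gamma)\lambda$ has norm at most $8d^3(1-\gamma)^q\lambda^q\|z\|\le\sqrt\gamma\|x\|$. Hence $\lambda_j(X^T\tilde SX)\ge(1-2\gamma)\lambda$.

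Each node reports $\|P_iX\|_F^2$ rounded down to a multiple of $\gamma/(nd)$. The reports are added along the spanning tree, and their sum $y$ is at least $(1-5\gamma)\Phi$. □

**Rounding** Let $\zeta=\delta/(4ndh)$, and let $\sigma_v$ be the sum of $a_u$ over the children of $v$. With $\tilde O(1)$ bits per number we can ensure the following.

- (R1) $B_u\preceq U_u$ at all times, and $U_u$ never increases.
- (R2) When it is created, $U_v\preceq\max(B_v,\tau_v)+\zeta I$ and $\tau_v+\zeta\le a_v-\sigma_v\le\tau_v+2\zeta$.
- (R3) After a tightening round, $e_j^T(U_u-B_u)e_j\le\zeta$ for $j\le\rho_u$.

To see this, put $\xi=\zeta/(4hN)$. Create $U_v$ with spectral rounding error at most $\xi$, add $(hN+1)\xi I$ to it, and round $a_v$ as in (R2). All bounds then have norm at most 2.

A vertex is updated at most $hN$ times. We maintain $D=U_u-B_u\succeq sI$, where $s$ is $\xi$ times the number of updates that may remain. The vertex computes its correction from $D-sI$ and the rounded eigenvectors $\tilde e_j$. It sends the correction in the form $ZZ^T$, with spectral error at most $\xi$. This leaves $D\succeq(s-\xi)I$, and updates by the children only increase $D$. By (1), the quantity in (R3) is at most $s+2\|e_j-\tilde e_j\|^2+\xi\le\zeta$.

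By induction, (R1) and (R2) give
$$S_u\preceq B_u\preceq U_u\preceq S_u+a_uI.\tag{5}$$
In particular $\Phi\le\Phi_k(B_{\rm root})$. Since $y\le\|PX\|_F^2\le\Phi$, both outputs are valid whenever the algorithm stops.

**The optimal certificate** Fix the tree, and a smallest $\beta$-certificate $(U_v^*,\tau_v^*,r_v^*)$, with sums $B_v^*$ and size $R$. We modify it bottom up. Subtract $(U_v^*-B_v^*)[H]$ from $U_v^*$, where $H$ spans the range of $U_v^*-\tau_v^*I$, and double $r_v^*$. By (1), now $U_v^*-B_v^*\preceq\tau_v^*I$. If $r_v^*>d/2$, take instead $U_v^*=B_v^*$, $\tau_v^*=0$ and $r_v^*=d$.

The matrices only decrease, so the result is a $\beta$-certificate, and its size is at most $4R$. Let $a_v^*$ be the sum of $\tau_u^*$ over the subtree of $v$. Since $\mathrm{tr}\,U_v^*\ge\tau_v^*d/2$, we have
$$U_v^*\preceq S_v+a_v^*I,\qquad\sum_{v\text{ in one level}}\tau_v^*\le\frac2d\mathrm{tr}\,B^*_{\rm root}\le\frac{2\beta\Phi}k.\tag{6}$$

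Fix a price $p$. Let $\bar r_v=(2+1/\delta)r_v^*$ and $g_v=pw_v\bar r_v+2\zeta$. Define bottom up
$$\eta_v=\sum_{u\text{ child of }v}\kappa_u+\sum_{u\text{ below }v}g_u+2\delta\sigma_v,\qquad\kappa_v=(1+\delta)\eta_v+\delta a_v^*+g_v .$$

**Lemma 3.** *After the tightening at $v$, we have $\Phi_m(B_v)\le\Phi_m(B_v^*)+m\eta_v$ for all $m\le d$. If $v$ is not the root, then also*
$$\tau_v+pw_vr_v+2\zeta\le\tau_v^*+\kappa_v\qquad\text{and}\qquad U_v\preceq U_v^*+\kappa_vI+M_v\tag{7}$$
*for some $M_v\succeq0$ with $\mathrm{tr}\,M_v\le\bar r_va_v$.*

*Proof.* We use induction on the level. By (R1), the bounds (7) persist once they hold. The first claim is trivial at a leaf.

Consider a tightening round at $v$, and let primes denote matrices after the round. For $j\le d$, let $A_j$ be the set of vertices $u$ below $v$ with $\rho_u\ge j$. Let $\partial_j$ be the set of vertices outside $A_j$ whose parent is in $A_j\cup\{v\}$. Telescoping gives
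$$B_v'-B_v^*=\sum_{u\in A_j}(U_u'-B_u')-\sum_{u\in A_j}(U_u^*-B_u^*)+\sum_{u\in\partial_j}(U_u'-U_u^*).$$
No vertex of $\partial_j$ lies below another, and each $\kappa_u$ is at least the sum over its children. So (R3) and (7) give
$$e_j^T(B_v'-B_v^*)e_j\le\zeta|A_j|+\sum_{u\text{ child of }v}\kappa_u+\sum_{u\in\partial_j}e_j^TM_ue_j .$$
If $u\in\partial_j$ for some $j\le m$, then $a_u<mpw_u$ by the definition of $\rho_u$. Thus $\mathrm{tr}\,M_u\le mpw_u\bar r_u$. Summing over $j\le m$ yields the hypothesis of Lemma 1 with $f=\eta_v-2\delta\sigma_v$. By (5), $S_v\preceq B_v\preceq S_v+\sigma_vI$ throughout, so Lemma 1 proves the first claim.

Let $r=r_v^*$ and $m=(1+1/\delta)r+1$. Suppose $m\le d$. The first claim gives $\Phi_m(B_v)\le\Phi_r(U_v^*)+(m-r)\tau_v^*+m\eta_v$. By (5) and (6), $\Phi_r(B_v)\ge\Phi_r(U_v^*)-ra_v^*$. Subtracting and dividing by $m-r$,
$$\lambda_m(B_v)\le\tau_v^*+(1+\delta)\eta_v+\delta a_v^*=\tau_v^*+\kappa_v-g_v .$$
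This is also true for $m>d$. Comparing $r_v$ with the choice $\min(m-1,d)$ proves the first part of (7).

By (R2), $U_v$ now has at most $m-1$ eigenvalues above $\tau_v^*+\kappa_v$. So $U_v-U_v^*-\kappa_vI$ has at most $m-1+r=\bar r_v$ positive eigenvalues. Each is at most $a_v$ by (5). Let $M_v$ be the positive part of this matrix. □

**Total error** Put $\Lambda=2\beta\Phi/k+\delta^{-1}\sum_ug_u$. Let $K_\ell$ be the sum of $\kappa_v$ over level $\ell$, with $K_0=0$. We claim that $K_\ell\le8\delta h\ell\Lambda$ for $\ell\le h$.

Assume this below level $\ell$. By (6), (7) and (R2), the numbers $a_u-\sigma_u$ sum to at most $2\Lambda$ on each lower level. On level $\ell$ we therefore have $\sum\sigma_v\le2h\Lambda$ and
$$\sum\eta_v\le K_{\ell-1}+5\delta h\Lambda\le\Lambda .$$
Also $\sum a_v^*\le h\Lambda$. Hence $K_\ell\le K_{\ell-1}+8\delta h\Lambda$, which proves the claim. The same estimate gives $\eta_{\rm root}\le13\delta h^2\Lambda$.

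Since $\sum_ug_u\le12pR/\delta+\delta/(2d)$, we have
$$\Lambda\le\frac\Phi k\Big(2\beta+\frac12+\frac p{2p_0}\Big),\qquad\text{where }p_0=\frac{\delta^2\Phi}{24k(R+1)}.$$
For $p\le p_0$, Lemma 3 gives $\Phi_k(B_{\rm root})\le(1+39\delta h^2)\beta\Phi\le(1+\epsilon/4)\beta\Phi$. By Lemma 2, each such iteration stops with probability at least $3/4$.

**Total cost** We count each vector once for each edge of $G$ that it crosses. By (7), the local PCA steps send at most $2h\Lambda/p$ vectors. A vertex $u$ takes part in at most $hN$ rounds, each costing $2w_u\rho_u\le2a_u/p$ vectors, and $\sum_ua_u\le2h^2\Lambda$. Including the candidate, scalars and headers, an iteration therefore costs
$$\tilde O\Big(nkd+\sum_uw_u+d(R+1)(1+p_0/p)\Big)\text{ bits}.$$
Since $R\le d\sum_uw_u$, there are $\tilde O(1)$ iterations with $p>p_0$. After that, the bound at most doubles with each iteration, while the probability of continuing is at most $1/4$. Summing and averaging over the tree proves the theorem. □

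## C Proof of Theorem 3

Fix a delivery order, and fix the coins so that the average cost is at most $C$. An execution is then a sequence of messages. For a set $A$ of nodes, let $T_A$ be the subsequence of messages with exactly one endpoint in $A$. Its entropy $H(T_A)$ is at most one plus twice its expected length.

**Fact 1.** *Suppose two halting executions have the same $T_A$. Take the data in $A$ from the first and the remaining data from the second. This input has an execution in which the messages touching $A$ are those of the first, and the messages touching its complement are those of the second. Each node gives the same output as in the execution from which its data came.*

This follows by interleaving the internal messages of the two sides between consecutive messages of $T_A$.

We also need a transportation inequality. Here $W_2$ is the quadratic Wasserstein distance for the Frobenius norm.

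**Fact 2.** *There is a constant $c_0$ such that the following holds for $d'\ge4$ and $k<d'$. If $\pi$ is the uniform distribution on $k$-frames in $\mathbf R^{d'}$, then every distribution $\nu$ on such frames satisfies $W_2(\nu,\pi)^2\le c_0\,\mathrm{KL}(\nu\|\pi)/d'$.*

On $SO(d')$, this follows by [19] from the logarithmic Sobolev inequality with constant $O(1/d')$ (see [15]). For frames, lift the density of $\nu$ to $SO(d')$ and project the coupling to the first $k$ columns.

The next lemma isolates the directions that the messages locate. It adapts the density-restoring step of lifting theorems [13] to rotations.

**Lemma 4.** *Let $d\ge8k$ and $\delta\in(0,1)$. Let $T=T(O)$ be a discrete function of $O$, and let $B$ be symmetric with at most $q$ distinct eigenvalues. There is a $B$-invariant subspace $W$ of dimension $O(qk+qH(T)/(\delta^2d))$ such that either $W=\mathbf R^d$ or both of the following hold.*

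*(a) $\dim W^\perp\ge d/2$, and each eigenvalue of $B$ on $W^\perp$ has multiplicity at least $k$.*

*(b) For any $k$-frames $F,F'$ in $W^\perp$, there is a uniformly distributed $O'$, coupled with $O$, such that $T(O')=T(O)$, $O'=O$ on $W$, and $\mathbf E\|O'F'-OF\|_F^2\le\delta^2k$.*

*Proof.* Start with $W=0$ and apply the following rules as long as either enlarges $W$.

1. If an eigenspace of $B$ meets $W^\perp$ in fewer than $k$ dimensions, add it to $W$.
2. If a $k$-frame $F$ in $W^\perp$ has mutual information $I(OF;T\mid O|_W)>\delta^2kd/(8c_0)$, add the projections of its columns on all eigenspaces of $B$.

Rule 1 adds at most $qk$ dimensions in total. Each use of rule 2 adds at most $qk$ dimensions. By the chain rule, it also raises $I(O|_W;T)$ by at least $\delta^2kd/(8c_0)$, and this quantity never exceeds $H(T)$. This gives the dimension bound. If $\dim W>d/2$, replace $W$ by $\mathbf R^d$. Otherwise (a) holds.

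Given $O|_W$, both $OF$ and $OF'$ are uniform frames in $(OW)^\perp$. Let $\nu,\nu'$ be their distributions given $O|_W$ and $T$. Their expected divergences from uniform are the mutual informations in rule 2. By Fact 2 and the triangle inequality, $\mathbf E\,W_2(\nu,\nu')^2\le\delta^2k$.

Given $O$, draw a frame $Z$ so that $(OF,Z)$ follows an optimal coupling of $\nu$ and $\nu'$. Then draw $O'$ as a uniform rotation conditioned on having the same value of $T$, the same restriction to $W$, and $O'F'=Z$. Given $T$ and the restriction, $O'$ has the same distribution as $O$. This proves (b). □

We now prove the theorem. Fix the tree. If $d<8k$, the certificate $U_v=B_v$ has size at most $8k\sum_vw_v$, which suffices. So assume $d\ge8k$, and put $\delta=\epsilon/(18h^2)$ and $\zeta=\delta/(nd)$. Let $T_v(O)$ be the sequence $T_A$ on input $PO^T$, where $A$ is the set of leaves in the subtree of $v$.

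**Building the certificate** Proceed bottom up. Obtain $B_v^+$ from $B_v$ by rounding each eigenvalue up to a number $(1+\delta)^j\zeta$ with integer $j\ge0$. Then
$$B_v\preceq B_v^+\preceq(1+\delta)B_v+\zeta I.$$
Apply Lemma 4 to $B_v^+$ and $T_v$ to get $W_v$. Let $\tau_v$ be the largest eigenvalue of $B_v^+$ on $W_v^\perp$, or 0 if $W_v=\mathbf R^d$. Let $U_v$ equal $B_v^+$ on $W_v$ and $\tau_vI$ on $W_v^\perp$, and set $r_v=\dim W_v$. Then $U_v\succeq B_v$.

All these matrices have norm at most $(1+\delta)^h(1+hn\zeta)\le2$, so $q=\tilde O(1)$ in Lemma 4. If $C_{ij}$ is the expected number of bits on edge $ij$, then
$$\sum_vw_vH(T_v)\le\sum_vw_v+2\sum_{ij}C_{ij}\,d_{\mathcal T}(i,j).$$
Averaged over the tree, the size is therefore $\tilde O(nk+C/d)$. It remains to show that $\Psi=\Phi_k(B_{\rm root})$ is at most $(1+\epsilon)\beta\Phi$. Note that $\Psi\ge\Phi\ge k/d$. As in (6), the numbers $\tau_v$ on one level sum to at most $2\Psi/k$.

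**Building a fooling input** Proceed top down. At the root, let $O_{\rm root}=O$, and let $X_{\rm root}$ be a top $k$-frame of $B_{\rm root}$. Let $v$ have parent $u$. If $W_v=\mathbf R^d$, put $X_v=X_u$ and $O_v=O_u$.

Otherwise, let $\Pi$ be the projection on $W_v$. Choose a $k$-frame $F$ in $W_v^\perp$ whose span contains the columns of $(I-\Pi)X_u$. By (a), choose a $k$-frame $F'$ in $W_v^\perp$ of eigenvectors of $B_v^+$ with eigenvalue $\tau_v$. Put $X_v=\Pi X_u+F'F^TX_u$, and obtain $O_v$ from $O_u$ by (b).

In both cases $X_v$ is a nonrandom $k$-frame, $O_v$ is uniform, and
$$X_v^TB_v^+X_v=X_v^TU_vX_v=X_u^TU_vX_u,\qquad O_vU_vO_v^T=O_uU_vO_u^T.\tag{8}$$
Let $Z_v=O_vX_v$. The columns of $Z_v-Z_u$ are orthogonal to $O_vW_v$, and $\mathbf E\|Z_v-Z_u\|_F^2\le\delta^2k$.

Give node $i$ the data $P_iO_i^T$. Let $S_v'$ be the covariance matrix of this input in the subtree of $v$, and let $S'=S'_{\rm root}$. Applying Fact 1 top down yields an execution on this input in which node $i$ outputs what it outputs on $PO_i^T$.

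Suppose the output is a frame. Each $O_i$ is uniform, so the expected variance captured at node $i$ is the same as on $PO^T$. These expectations sum to at most $\Phi$. The protocol cannot err on the new input, and hence
$$\mathbf E\,\Phi_k(S')\le\beta\Phi.\tag{9}$$
If the output is a number, it is at least $\Phi_k(S')$ and at most $\beta\Phi$, so (9) holds again.

**The variance of the fooling input** Let $D_v=O_vU_vO_v^T-S_v'$. By (8),
$$D_v=O_v(U_v-B_v)O_v^T+\sum_{c\text{ child of }v}D_c,$$
so $0\preceq D_v\preceq O_vU_vO_v^T$. Put $s_0=0$ and
$$s_\ell^2=\mathbf E\sum_{v\text{ in level }\ell}\big\|D_v^{1/2}Z_{\mathrm{parent}(v)}\big\|_F^2 .$$

By the triangle inequality, replacing each $Z_{\mathrm{parent}(v)}$ by $Z_v$ changes $s_\ell$ by at most $(\delta^2k\sum_v\tau_v)^{1/2}\le\delta\sqrt{2\Psi}$. By (8), the expected sum after this replacement equals
$$s_{\ell-1}^2+\sum_v\mathrm{tr}\,X_v^T(B_v^+-B_v)X_v .$$
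Also by (8), the sum of $\mathrm{tr}\,X_v^TB_vX_v$ over a level is at most the sum over the level above, and so at most $\Psi$. The last displayed sum is therefore at most $\delta\Psi+nk\zeta\le2\delta\Psi$. Hence $s_\ell\le s_{\ell-1}+3\sqrt{\delta\Psi}$, and
$$\mathbf E\,\Phi_k(S')\ge\mathbf E\,\mathrm{tr}(Z_{\rm root}^TS'Z_{\rm root})=\Psi-s_h^2\ge(1-9h^2\delta)\Psi=(1-\epsilon/2)\Psi .$$
Together with (9), this gives $\Psi\le(1+\epsilon)\beta\Phi$. □

## D Proof of Theorem 4

Let $k'=k$ for PCA and $k'=k-1$ for k-means. Put $m=\lfloor1/(5\epsilon)\rfloor$ and $t=mk'$. Each node receives $m$ independent uniform blocks from $\{\pm1\}^{k'\times d}$. Fix the coins without increasing the average cost $C$, and write $T_i=T_{\{i\}}$. Since $\sum_iH(T_i)\le4C+n$, it suffices to rule out $\sum_iH(T_i)\le ntd/3200$. Suppose that this bound holds.

For independent signs, $\mathbf E\|PP^T-dI\|=O(\sqrt{ntd}+nt)$ [20, Section 4.6]. For $c$ large enough, this gives $\mathbf E\|P\|^2\le d(1+0.01n)$. Since $n\ge3$ and $k\le2k'$, both objectives satisfy
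$$\mathbf E\,\mathrm{OPT}(P)\ge ntd-k\,\mathbf E\|P\|^2\ge ntd-0.69\,nk'd.\tag{10}$$

The blocks are independent, so node $i$ has a block whose mutual information with $T_i$ is at most $H(T_i)/m$. Draw a uniform $X\in\{\pm1\}^{k'\times d}$ independently of $P$. Marton's inequality [17] states that a distribution $\nu$ on $\{\pm1\}^b$ can be coupled with the uniform distribution $\pi$ at expected Hamming distance at most $\sqrt{b\,\mathrm{KL}(\nu\|\pi)/2}$. Use it to draw, coupled with $X$, a matrix $Y_i$ from the distribution of the chosen block given $T_i$. By concavity,
$$\sum_i\mathbf E\|Y_i-X\|_F^2\le4\sum_i\sqrt{\frac{k'd\,H(T_i)}{2m}}\le\frac{nk'd}{20}.$$

For each $i$, draw a complete input $P^{(i)}$ conditioned on producing $T_i$ and on having $Y_i$ as the chosen block. Each $P^{(i)}$ is uniformly distributed. Let $P'$ take the data of node $i$ from $P^{(i)}$.

By Fact 1, $P'$ has an execution in which node $i$ outputs what it outputs on $P^{(i)}$. Both costs are sums over nodes. So the expected cost of the output on $P'$ equals its expected cost on $P$, which is at least $\mathbf E\,\mathrm{OPT}(P)$.

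Now consider the solution for $P'$ given by a $k$-dimensional subspace containing the rows of $X$. For k-means, take the rows of $X$ and the origin as centers. The chosen blocks cost at most $\sum_i\|Y_i-X\|_F^2$, and every other point costs at most $d$. Since the protocol cannot err on $P'$,
$$\mathbf E\,\mathrm{OPT}(P)\le(1+\epsilon)\,\mathbf E\,\mathrm{OPT}(P')\le(1+\epsilon)(ntd-0.95\,nk'd)\le ntd-0.75\,nk'd .$$
This contradicts (10). Hence $C=\Omega(ntd)=\Omega(nkd/\epsilon)$. □
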